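# Classification Tree Pruning without Envelopes: Exact Transfer Rates for $k$ Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a pruned classification tree can learn from covariate-shifted data when each node votes only with the points it contains. The minimax-optimal dyadic tree of Galbraith and Kpotufe is not of this kind, since its nodes vote with overlapping *envelopes*. Let $R_P<R_Q$ be the minimax rates from the source sample alone and from the target sample alone, under their aggregate transfer exponent $\gamma$. Consider $k$ trees with convex cells in dimension $D$, drawn independently of the data and then pruned and combined in any way. We show that the best worst-case excess risk has order $R_Q^{1-\theta}R_P^{\theta}$. Here $\theta=0$ for $k\le D$ fixed trees, $\theta=\min(1,k/\kappa)$ for $k\le D$ random trees under the best coupling, and $\theta=1$ for $k>D$. The constant $\kappa=\alpha(1+\beta)\gamma/(2\alpha+\alpha\beta+\gamma)$ involves the smoothness $\alpha$ and the noise exponent $\beta$. The bounds match up to constants, except for a logarithm when $k=\kappa$. A parameter-free pruning rule attains them up to logarithms.

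## 1 Introduction

A classification tree predicts at a point by polling the training examples in a cell that contains it, and pruning decides which cell is polled. Under *covariate shift*, most examples come from a source $P$ and few from the target $Q$, and the two distributions differ only in their feature marginals. Galbraith and Kpotufe [9] showed that a suitably pruned dyadic tree is nearly minimax optimal in this setting, at a rate governed by their *aggregate transfer exponent*.

Their tree differs from an ordinary one in one respect. A cell of side $r$ polls every example within distance $r$ of it, a region they call its *envelope*. They treat this as a safeguard against corner cases and suggest that it may be dropped in practice. However, the exponent only promises source mass *near* a target point, and a cut can pass between the two. Pruning can undo such a cut, randomization can make it unlikely, and a second tree may avoid it. How much of the value of the source sample survives without envelopes, given $k$ trees and the best possible pruning?

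We find that on a logarithmic scale each random tree recovers a share $1/\kappa$ of the available gain, until the gain is exhausted. Fixed trees recover nothing in the worst case until there are $D+1$ of them, and then they recover everything. With at most $D$ trees, no convex geometry, coupling or pruning rule improves on the exponent of independently shifted dyadic trees.

The main difficulty is the lower bound. A pruning rule sees the whole sample and may know the correct label, so a testing argument does not suffice. We construct distributions for which *every* node containing a target point votes wrongly, at every depth and in every tree. The Hex theorem supplies points at which all small nodes are cut, and a volume comparison handles the other nodes, however long and thin.

### 1.1 Background and Related Work

Minimax rates for classification under smoothness and noise conditions are due to Audibert and Tsybakov [3], and optimal pruning of dyadic trees for i.i.d. data to Scott and Nowak [17]. Kpotufe and Martinet [11] introduced transfer exponents for covariate shift, which were refined in [9, 15, 16]. The estimators in these four papers poll overlapping neighbourhoods. The last appendix of [9] gives a pair of measures whose exponent increases when computed on dyadic cells. That example prompted our question. It concerns one fixed grid and gives no risk lower bound.

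Without shift, forests can converge faster than trees by reducing bias for smoother functions [1, 14]. The closest work under shift is that of Clemens-Sewall and O'Reilly [7], on regression with independent, unpruned partitions. They show that the discrepancy controlling their estimator's variance can be uncontrolled for small ensembles. They also show that enough Mondrian partitions restore the minimax rate on a family of shifts, with more partitions for more severe shifts. We obtain matching risk bounds at each ensemble size, over all pruning rules and couplings. With pruning, the number of trees needed stays bounded as the shift worsens, and its limit is set by $\alpha(1+\beta)$.

We borrow several devices. Systems of $D+1$ staggered dyadic grids appear in Chan [6], Mei [13] and Conde [8], and the last shows that $D$ dyadic systems do not suffice to cover all balls efficiently. Random shifts and padding come from geometric algorithms [2, 5]. The obstruction behind the number $D+1$ is Lebesgue's covering theorem, which we use in Gale's form [10]. Our adaptive rule is a Lepski-type test [12], close to the nearest neighbour rules of [4, 16].

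### 1.2 Paper Outline

Section 2 gives the setting and Section 3 states the results. Section 4 proves them, with auxiliary lemmas proved in Appendix A.

## 2 Problem Setup and Notation

Let $\mathcal X=[0,1]^D$. We write $\|\cdot\|$ for the sup norm, $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $[x]$ for the unit mass at $x$.

We observe $n=n_P+n_Q\ge2$ independent pairs $(X_i,Y_i)\in\mathcal X\times\{0,1\}$, of which $n_P$ come from $P$ and $n_Q$ from $Q$. The function $g(x)=\mathbb E[2Y-1\mid X=x]$ is the same under both. Put $M=|g|$ and $f^*=\mathbf 1\{g\ge0\}$. The excess risk of a classifier $f$ is
$$\mathcal E(f)=\int M\,\mathbf 1\{f\ne f^*\}\,dQ_X .$$

### 2.1 Assumptions on the Regression Function

For some $0<\alpha\le1$, $L\ge1$ and $\beta\ge0$, we assume
$$|g(x)-g(x')|\le L\|x-x'\|^\alpha,\qquad Q_X(M\le t)\le C_\beta t^\beta\quad(t>0).\tag{1}$$

### 2.2 Relating the Source to the Target

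Let $\mathcal X_Q$ be the support of $Q_X$. The following notions are those of [9].

**Definition 1.** An *$r$-grid* is a family $\Xi$ of sets whose traces partition $\mathcal X_Q$, each satisfying $B(x_E,r)\subset E\subset B(x_E,2r)$ for some $x_E\in\mathcal X_Q$. The number $\gamma$ is an *aggregate transfer exponent* if $\sum_{E\in\Xi}Q_X(E)/P_X(E)\le C_\gamma r^{-\gamma}$ for all $r\le1$ and all $r$-grids.

**Definition 2.** Let $0\le d\le D$ and $d\le\gamma<\infty$, with $\gamma>0$. The *transfer class* $\mathcal T$ consists of the pairs $(P,Q)$ that satisfy (1), have aggregate transfer exponent $\gamma$, and for which $\mathcal X_Q$ is covered by $C_dr^{-d}$ balls of radius $r$ for every $r\le1$.

For lower bounds we assume $L\ge4$, $C_\beta\ge2^\beta$, $C_d\ge2$ and $C_\gamma\ge4+64^\gamma$. Constants $c,C>0$ depend only on $\mathcal T$, $D$ and the number of trees.

Define
$$R_P=(1\vee n_P)^{-\frac{\alpha(1+\beta)}{2\alpha+\alpha\beta+\gamma}},\qquad R_Q=(1\vee n_Q)^{-\frac{\alpha(1+\beta)}{2\alpha+\alpha\beta+d}},\qquad \psi(\theta)=R_Q\min\Big(1,\frac{R_P}{R_Q}\Big)^{\theta}.$$
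Thus $\psi(0)$ is the target-only rate, and $\psi(1)=\min(R_P,R_Q)\ge1/n$ is the minimax rate, attained with envelopes in [9]. Finally, let
$$\kappa=\frac{\alpha(1+\beta)\,\gamma}{2\alpha+\alpha\beta+\gamma},\qquad\text{so that}\quad\kappa<\min\{\gamma,\ \alpha(1+\beta)\}.$$

## 3 Overview of Results

We first give rates for shifted dyadic trees. The main result then shows that no other forest has a better exponent.

### 3.1 Tree-Based Classification

For a set $A$, let $N(A)$ be the number of sample points in $A$, and let $S(A)=\sum_{X_i\in A}(2Y_i-1)$.

**Definition 3.** A *tree* is a finite family of convex Borel subsets of $\mathcal X$, called nodes, which includes $\mathcal X$ and in which any two nodes are nested or disjoint. A *$k$-forest* is a possibly random $k$-tuple of trees, independent of the sample. Its law may depend on $n_P$, $n_Q$ and $\mathcal T$.

**Definition 4.** A *forest classifier* is any measurable rule $\hat f$, depending on the forest and the sample, whose prediction at each $x$ is a majority label of some node containing $x$. That is, $(2\hat f(x)-1)S(A)\ge0$ for some node $A\ni x$.

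This covers cross-validation, cost-complexity pruning, and the rule of [9] applied to cells instead of envelopes. It also covers voting across trees and thresholding any convex combination of node label frequencies at $1/2$.

For $u\in[0,1)^D$, the *dyadic tree with shift $u$* has root $\mathcal X$ at level $-1$. Its nodes at level $l$ are the nonempty sets
$$\mathcal X\cap\big(u+2^{-l}(a+[0,1)^D)\big),\qquad a\in\mathbb Z^D,\quad 0\le l\le l_n:=\lceil(\log_2n)^2\rceil.$$
We use three forests, each with an associated exponent $\theta$.

- The *plain tree* has shift $0$, and $\theta=0$.
- The *independent forest* has $k$ independent uniform shifts, and $\theta=\min(1,k/\kappa)$.
- The *staggered forest* has the shifts $(j/q,\dots,j/q)$ for $0\le j\le D$, where $q\in\{D+1,D+2\}$ is odd, and $\theta=1$.

**Algorithm 1.** Given a test on nodes, find a deepest node containing $x$ that passes it, breaking ties by tree index. Use the root if none passes. Output $\mathbf 1\{S(A)\ge0\}$ for the chosen node $A$.

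### 3.2 Oracle Rates

The first test requires knowledge of $\alpha$ only.

**Theorem 1.** Let a level-$l$ node pass when $N(A)\ge2^{2\alpha l}$. For each of the three forests,
$$\sup_{\mathcal T}\mathbb E\,\mathcal E(\hat f)\le C\psi(\theta),$$
with an additional factor $\log n$ for the independent forest if $k=\kappa$.

### 3.3 Adaptive Rates

**Theorem 2.** Let a node pass when $|S(A)|>2\sqrt{N(A)\log n}$. Then Theorem 1 holds with $\psi$ evaluated at the sample sizes $n_P/\log n$ and $n_Q/\log n$.

### 3.4 Main Result: The Transfer Rate of $k$ Trees

**Theorem 3.** For each type of $k$-forest, define $\theta$ as follows.

| Type of forest | $k\le D$ | $k>D$ |
|---|---|---|
| fixed (nonrandom) trees | $0$ | $1$ |
| i.i.d. trees | $\min(1,k/\kappa)$ | $\min(1,k/\kappa)$ |
| arbitrary joint law | $\min(1,k/\kappa)$ | $1$ |

Then, for all $n_P,n_Q$,
$$c\,\psi(\theta)\le\inf\ \sup_{\mathcal T}\ \mathbb E\,\mathcal E(\hat f)\le C\psi(\theta),$$
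where the infimum is over all forests of that type and all forest classifiers. In the entries $\min(1,k/\kappa)$, the upper bound carries an additional factor $\log n$ if $k=\kappa$.

**Corollary 4.** If $\kappa$ is not an integer, the least number of trees attaining the minimax rate at all sample sizes is $D+1$ for fixed trees, $\lceil\kappa\rceil$ for i.i.d. trees, and $\min(D+1,\lceil\kappa\rceil)$ in general.

Since $\kappa<\alpha(1+\beta)$, a forest of $\lceil\alpha(1+\beta)\rceil$ independent trees is minimax for every $\gamma$ and $D$. No absolute number suffices: if $\alpha=1$, $\beta=d=D$ and $\gamma>D(D+2)$, then $\kappa>D$ and all $D+1$ trees are needed.

**Example.** Take $\alpha=\beta=1$, $\gamma=9$ and $n_Q=0$. The minimax rate is $n_P^{-1/6}$. The worst-case risk of one fixed tree does not tend to zero. The best single random tree has rate $n_P^{-1/9}$, and two random trees reach $n_P^{-1/6}$.

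**Remark (intuition).** Choose $\epsilon$ with $\epsilon^{1+\beta}\asymp R_Q$, and put $r=\epsilon^{1/\alpha}$. Points of margin $\epsilon$ can carry mass $\epsilon^\beta$ and still be too dispersed for the target sample to classify. The exponent $\gamma$ provides enough source data within distance $\delta r$ of a typical such point, where $\delta=(R_P/R_Q)^{1/\kappa}$. Nodes much larger than $r$ may be biased, while a node of size $r$ cuts these data off with probability about $\delta$. This suggests the risk $R_Q\delta^k$.

**Remark (scope).** The lower bounds do not cover splits chosen from the sample, nonconvex cells, or reweighted votes. They use discrete targets, which $\mathcal T$ permits. We do not determine whether the logarithm at $k=\kappa$ is necessary.

## 4 Analysis Details

### 4.1 Main Tools

Given a margin $\epsilon$, write $v=\epsilon^{1+\beta}$. Put $\sigma=(2\alpha+\alpha\beta+d)/(\alpha+\alpha\beta)>1$. For sample sizes at least one,
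$$n_P\,\epsilon^{2+\beta+\gamma/\alpha}=(v/R_P)^{\gamma/\kappa},\qquad n_Q\,\epsilon^{2+\beta+d/\alpha}=(v/R_Q)^{\sigma}.\tag{2}$$

**Lemma 5** (Hex theorem [10]). Colour $\{1,\dots,N\}^h$ with colours $1,\dots,h$. For some $j$ there is a path of colour $j$, with consecutive points at sup distance one, along which the $j$th coordinate goes from $1$ to $N$.

The next three lemmas are proved in Appendix A.

**Lemma 6.** For $(P,Q)\in\mathcal T$, $0<s\le1$ and $t>0$, we have $Q_X\{x:P_X(B(x,s))\le t\}\le Cts^{-\gamma}$.

**Lemma 7.** Let $\mathcal C$ be a finite chain of Borel sets, and let $\zeta>0$ and $b\ge1$. There is $K=K(b,\zeta)$ with the following properties.

(a) Let $\nu_j$ be finitely many independent random measures of mass at most $b$. Let $V$ be a nonrandom finite measure with $\sum_j\mathbb E\sqrt{\nu_j(A)}\le bV(A)$ on $\mathcal C$. With probability at least $1-\zeta$, $\sum_j\nu_j(A)\le KV(A)$ for all $A\in\mathcal C$.

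(b) With probability at least $1-\zeta$, $N(A)\ge\frac14\mathbb EN(A)-K$ for all $A\in\mathcal C$.

**Lemma 8.** Let $r=2^{-J-7}$ for an integer $J\ge0$. There are $m$ disjoint cubes $W_i=B(c_i,32r)\subset[0,\frac12]^D$, called *sites*, such that:

(a) $cr^{-d}\le m\le r^{-d}$;

(b) for $t\le1$, any set with one point in each site is covered by at most $t^{-d}$ balls of radius $t$ centred in it;

(c) if $x$ lies in a site and $64r\le t\le1$, then $B(x,t)$ contains at least $mt^d$ sites.

### 4.2 Upper Bounds

Let $\epsilon_l=2^{-\alpha l}$, and let $N_l(x)$ be the largest count among the level-$l$ nodes containing $x$. Fix $p_*$ as follows:

- for the plain tree, $p_*=0$;
- for the independent forest, $p_*=k$ if $k\le\kappa$, and $\kappa<p_*<\min(k,\gamma)$ otherwise;
- for the staggered forest, $\kappa<p_*<\gamma$.

In each case $p_*<\gamma$ and $\theta=\min(1,p_*/\kappa)$.

A point near a cut tends to lose its source and target neighbours together. The next lemma shows that the two samples nevertheless enter the bound as a product.

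**Lemma 9.** Let $p\in\{0,p_*\}$, $0\le l\le l_n$, $r=2^{-l}$ and $t\ge1$. For every Borel set $G$,
$$\int_G\mathbb P(N_l(x)<t)\,dQ_X\le C\min\Big\{Q_X(G),\frac{t}{n_Qr^d}\Big\}^{1-p/\gamma}\Big(\frac{t}{n_Pr^\gamma}\Big)^{p/\gamma}.\tag{3}$$

*Proof.* Let $\lambda=n_PP_X+n_QQ_X$, and let $\Lambda(x)$ be the largest $\lambda$-mass of a level-$l$ node containing $x$. Put
$$\rho(x)=\sup\{s\in[0,1]:n_PP_X(B(x,s))\le t\}.$$
We claim that some function $0\le\phi\le1$ satisfies
$$\mathbb P(\Lambda(x)\le t)\le C\,(\rho(x)/r)^p\,\phi(x),\qquad\int\phi\,dQ_X\le\frac{Ct}{n_Qr^d}.\tag{4}$$

For the two fixed forests, let $\phi(x)$ indicate that the level-$l$ node of the first tree at $x$ has $n_QQ_X$-mass at most $t$. At most $Cr^{-d}$ such nodes meet $\mathcal X_Q$, which gives the integral bound and settles the plain tree.

In the staggered forest, the residues $2^lj\bmod q$ are distinct. Parallel cuts of different trees are therefore at least $r/q$ apart. For each axis, at most one tree has a cut at distance less than $r/(2q)$ from $x$. So one of the $D+1$ nodes contains $B(x,r/(2q))$, and $\Lambda(x)\le t$ forces $\rho(x)\ge r/(2q)$. This proves (4).

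For a uniform shift, the cube containing $x$ is
$$A=\prod_j\,[x_j-U_jr,\ x_j+(1-U_j)r),$$
with the $U_j$ independent and uniform. Form $H_j^+(x)$ and $H_j^-(x)$ by replacing the $j$th side of $A$ with $[x_j,x_j+r/2)$ and $(x_j-r/2,x_j]$ respectively. These boxes do not depend on $U_j$.

Suppose $\lambda(A)\le t$. If the face nearest to $x$ is the lower face in direction $j$, then $U_jr\le\rho(x)$ and $H_j^+(x)\subset A$. The upper face is symmetric. By independence,
$$\mathbb P(\lambda(A)\le t)\le2D\min\Big(1,\frac{\rho(x)}r\Big)\phi(x),\qquad\phi(x):=\frac1{2D}\sum_{j,\pm}\mathbb P\big(n_QQ_X(H_j^\pm(x))\le t\big).$$
Raising this to the power $k\ge p$ gives the first part of (4).

For the second part, fix the shift and a cube $A'$ of side $r/2$ in the shifted grid. For $x\in A'$ we have $H_j^+(x)\supset A'\cap\{y:y_j\ge x_j\}$. Every finite measure $\nu$ on the line satisfies $\nu\{a:\nu[a,\infty)\le s\}\le s$. Hence the points of $A'$ with $n_QQ_X(H_j^+(x))\le t$ have $Q_X$-mass at most $t/n_Q$. The same holds for $H_j^-$. Summing over the $O(r^{-d})$ cubes that meet $\mathcal X_Q$ proves (4).

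Now put $m_0=\int_G\phi\,dQ_X$, which is at most a constant times the minimum in (3). For $p>0$, Lemma 6 gives
$$\int_G\rho^p\phi\,dQ_X\le\int_0^\infty ps^{p-1}\min\Big(m_0,\frac{Ct}{n_Ps^\gamma}\Big)ds\le Cm_0^{1-p/\gamma}(t/n_P)^{p/\gamma}.$$
So (3) holds with $\{\Lambda(x)\le t\}$ in place of $\{N_l(x)<t\}$. For $p=0$ this is immediate from (4). Finally, the multiplicative Chernoff bound gives
$$\mathbb P(N_l(x)<t)\le\mathbb P(\Lambda(x)\le2t)+\sum_{j\ge1}e^{-2^j/8}\,\mathbb P(\Lambda(x)\le2^{j+1}t).$$
Doubling $t$ at most doubles the right side of (3), so the series only changes the constant. ∎

Define
$$\Psi_p(\epsilon)=\epsilon\,\min\Big\{\epsilon^\beta,\frac1{n_Q\epsilon^{2+d/\alpha}}\Big\}^{1-p/\gamma}\Big(\frac1{n_P\epsilon^{2+\gamma/\alpha}}\Big)^{p/\gamma}.$$

**Lemma 10.** For $0\le p<\gamma$ and real $n_P,n_Q\ge0$,
$$\sum_{l\ge0}\min\{\Psi_0(\epsilon_l),\Psi_p(\epsilon_l)\}\le C\psi(\min(1,p/\kappa)),$$
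with an additional factor $1+\log(1/R_P)$ if $p=\kappa$. Here $C$ may depend on $p$.

*Proof.* The values $v=\epsilon_l^{1+\beta}\le1$ form a geometric sequence. By (2), $\Psi_0=v\min(1,R_Q/v)^\sigma$, which sums to at most $CR_Q$. We may therefore assume $R_P<R_Q$. Then
$$\Psi_p=v\,\min(1,R_Q/v)^{\sigma(1-p/\gamma)}\,(R_P/v)^{p/\kappa}.$$

If $p<\kappa$, this is a positive power of $v$ below $R_Q$. It is a negative power above $R_Q$, because $\sigma>1$ and $\gamma/\kappa>1$. The sum is at most $CR_Q(R_P/R_Q)^{p/\kappa}$.

If $p\ge\kappa$, use $\Psi_0\le v$ for $v\le R_P$, and $\Psi_p\le R_P(R_P/v)^{p/\kappa-1}$ for $v>R_P$. ∎

*Proof of Theorem 1.* The selected node and its level $\hat l$ depend only on the forest and the covariates. Condition on these. If $M(x)\ge2L\epsilon_{\hat l}$, then throughout the node $g$ has the sign of $g(x)$ and size at least $M(x)/2$. The node holds at least $\epsilon_{\hat l}^{-2}$ points, so Hoeffding's inequality bounds the error probability by $\exp(-M(x)^2/(8\epsilon_{\hat l}^2))$. After multiplication by $e^{L^2/2}$, this bound holds in all cases.

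If $\hat l=l-1$ with $l\le l_n$, then $N_l(x)<\epsilon_l^{-2}$. Since $\epsilon_{l-1}\le2\epsilon_l$,
$$\mathbb E\,\mathcal E(\hat f)\le C\epsilon_{l_n}+C\sum_{l=0}^{l_n}\int Me^{-M^2/(32\epsilon_l^2)}\,\mathbb P(N_l(x)<\epsilon_l^{-2})\,dQ_X.$$
Split each integral over $\{M\le\epsilon_l\}$ and the sets $\{2^{j-1}\epsilon_l<M\le2^j\epsilon_l\}$, $j\ge1$. By (1) and Lemma 9, for both $p=0$ and $p=p_*$ it is at most
$$C\Psi_p(\epsilon_l)\sum_{j\ge0}2^{j(1+\beta)}e^{-4^j/128}.$$
Since $\epsilon_{l_n}\le C/n$, Lemma 10 finishes the proof. ∎

*Proof of Theorem 2.* Fix $x$. By Hoeffding's inequality, outside an event of probability $2k(l_n+1)/n^2\le C/n$, all non-root nodes containing $x$ satisfy
$$\Big|S(A)-\sum_{X_i\in A}g(X_i)\Big|\le2\sqrt{N(A)\log n}.$$
Points with $M(x)<2L\epsilon_{l_n}$ contribute at most $C/n$ to the risk. For any other point, let $l$ be the least level with $2L\epsilon_l\le M(x)$, so that $M(x)\le4L\epsilon_l$.

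When the displayed bound holds, every node containing $x$ that passes at level $l$ or deeper votes correctly. A level-$l$ node passes once $N(A)>64\log n/M(x)^2$. An error thus implies $N_l(x)<17\epsilon_l^{-2}\log n$, and
$$\mathbb E\,\mathcal E(\hat f)\le\frac Cn+C\sum_{l=0}^{l_n}\epsilon_l\int_{M\le4L\epsilon_l}\mathbb P\big(N_l(x)<17\epsilon_l^{-2}\log n\big)\,dQ_X.$$
Apply Lemma 9, and then Lemma 10 with both sample sizes divided by $\log n$. ∎

### 4.3 Lower Bounds

#### 4.3.1 A Family of Distributions

Take the sites of Lemma 8, with $\epsilon=r^\alpha\le\frac12$. Let $0<\delta\le1$ and $b_0=1+(1-2^{-\gamma})^{-1}$. A *configuration* specifies, for each site $i$:

- a centre $z_i\in\bar B(c_i,8r)$ and a target point $x_i\in\bar B(z_i,r)$;
- a probability measure $\mu_i$ on $W_i\setminus B(z_i,2r)$, called the *decoy*;
- a measure $\xi_i$ on $\bar B(z_i,r)$, of mass at most $b_0$, such that
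$$\xi_i(\{x_i\})=\delta^\gamma,\qquad\xi_i(B(x_i,tr))\ge(t/64)^\gamma\quad(0<t\le64).\tag{5}$$

Write $\xi=\sum_i\xi_i$, $\mu=\sum_i\mu_i$ and $x_*=(1,\dots,1)$. Let $w=w_0\epsilon^\beta$, with a constant $w_0\le1/(4b_0)$. Set
$$Q_X=\frac wm\sum_i[x_i]+(1-w)[x_*],\qquad P_X=wr^\gamma\xi+\frac{\mu}{2m}+\pi_*[x_*],$$
where $\pi_*$ makes the total mass one. Since $mr^\gamma\le1$, we have $\pi_*\ge\frac14$. For $\omega\in\{0,1\}^m$, let
$$g(x)=-\epsilon+2\epsilon\sum_i\omega_i\min\Big\{1,\Big(2-\frac{\|x-z_i\|}r\Big)_+\Big\}-\tfrac12\big(1-4\|x-x_*\|\big)_+.$$

**Lemma 11.** Every such pair belongs to $\mathcal T$.

*Proof.* Each nonconstant term of $g$ is $\alpha$-Hölder with constant 2, since the bumps have disjoint supports. The margin is $\epsilon$ on target mass $w\le\epsilon^\beta$, and at least $\frac12$ at $x_*$. This gives (1), and Lemma 8(b) gives the covering condition.

By (5) for $t\le64r$, and Lemma 8(c) for $64r\le t\le1$, we have $P_X(B(x_i,t))\ge w(t/64)^\gamma$. In a $t$-grid, the element containing $x_*$ contributes at most 4. Every other element contains some $B(x_i,t)$, and together they have target mass at most $w$. The grid sum is therefore at most $4+64^\gamma t^{-\gamma}$. ∎

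By (2) and Lemma 8(a), if $c_0$ is a small enough constant, then
$$v\le c_0R_Q\quad\Longrightarrow\quad n_Qw/m\le\epsilon^{-2}.\tag{6}$$

The next bound is known for $d<\gamma$ and $\alpha\beta\le d$ [9, 11]. We include the standard argument to cover all our parameters.

**Proposition 12.** Every learning rule satisfies $\sup_{\mathcal T}\mathbb E\,\mathcal E(\hat f)\ge c\psi(1)$.

*Proof.* Take the largest $r$ allowed by Lemma 8 with $v\le c_0\psi(1)$, so that $v\ge c\psi(1)$. Let $\delta=1$, $x_i=z_i=c_i$ and $\xi_i=[c_i]$, with any decoys. By (2) and (6), the expected number of observations at $x_i$ is at most $2\epsilon^{-2}$.

Flipping $\omega_i$ affects only their labels, each by Kullback–Leibler divergence at most $4\epsilon^2$. For uniform $\omega$, the Bretagnolle–Huber inequality gives error probability at least $e^{-8}/4$ at each $x_i$. The average risk is at least $c\epsilon w\ge c\psi(1)$. ∎

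#### 4.3.2 Making Every Node Vote Wrongly

From now on all $\omega_i=1$, so $f^*(x_i)=1$. Say that site $i$ is *$K$-masked* in a given forest if
$$\xi(A\setminus\{x_i\})\le K\mu(A)\qquad\text{for every node }A\ni x_i.$$

**Lemma 13.** For each $K$ there are $w_0,\epsilon_0,c>0$ with the following property. Fix a configuration and a forest in which site $i$ is $K$-masked. Suppose that $\epsilon\le\epsilon_0$ and
$$n_Qw/m\le\epsilon^{-2}\le n_Pw(\delta r)^\gamma\le2^\gamma\epsilon^{-2}.\tag{7}$$
Then, with probability at least $c$, every node containing $x_i$ has $S(A)<0$.

*Proof.* Every sample point has $g=\epsilon$ or $g\le-\epsilon$. Let $N^+(A)$ and $N^-(A)$ count the two kinds in $A\setminus\{x_i\}$. By (7), at each $x_j$ the expected target count is at most the expected source count. So for nodes $A\ni x_i$,
$$\mathbb EN^+(A)\le2n_Pwr^\gamma K\mu(A)\le4Kw_0\,\mathbb EN^-(A),$$
where we used $mr^\gamma\le1$.

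These nodes form $k$ chains. Apply Lemma 7(a) to the point masses counted by $N^+$, with $V=\mathbb EN^+$, and Lemma 7(b) to the sets $A\cap\{g\le-\epsilon\}$. With probability at least $0.8$, all these nodes satisfy
$$N^+\le K_1\mathbb EN^+,\qquad N^-\ge\tfrac14\mathbb EN^--K_1,$$
where $K_1$ depends only on $k$. Taking $w_0\le1/(48KK_1)$ yields
$$3N^+(A)\le N^-(A)+K_1.\tag{8}$$
Let $N_0=N(\{x_i\})$. For small $\epsilon_0$, Chebyshev's inequality and (7) give $\frac12\le\epsilon^2N_0\le C$ with probability at least $0.9$. Condition on covariates satisfying both conclusions.

Hoeffding's lemma gives $\mathbb E[e^{\epsilon(2Y-1)}\mid X]\le e^{\epsilon g(X)+\epsilon^2/2}$. Hence, as $A$ increases along a chain,
$$\exp\Big\{\epsilon S(A\setminus\{x_i\})-\tfrac{\epsilon^2}2\big(3N^+(A)-N^-(A)\big)\Big\}$$
is a nonnegative supermartingale of mean at most one. By the maximal inequality and (8), with probability at least $\frac12$,
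$$\epsilon S(A\setminus\{x_i\})\le K_2:=\log(2k)+K_1\qquad\text{for all nodes }A\ni x_i.$$

The labels at $x_i$ are independent of this event. The variable $\epsilon S(\{x_i\})$ is a sum of at least $\epsilon^{-2}/2$ i.i.d. terms of size $\epsilon$. Its mean is at most $C$ and its variance is at least $\frac38$. By the Berry–Esseen theorem, it is below $-K_2$ with probability at least $c$ when $\epsilon_0$ is small. ∎

On the event of Lemma 13, every forest classifier errs at $x_i$. It remains to mask enough sites.

#### 4.3.3 Points Cut by Every Tree

Within a site we use coordinates with origin $c_i$ and unit length $r$. Fix $1\le h\le D$, and let $F_z=z+(\mathbb R^h\times\{0\}^{D-h})$. Call a node $A\ni z$ *short at $z$* if $A\cap F_z\subset B(z,5)$. Let $1/\tau$ be a positive integer. A tree *pads* $z$ if some node that is short at $z$ contains $F_z\cap\bar B(z,\tau)$.

**Lemma 14.**

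(a) Given at most $h$ trees and $z$ uniform on $[-8,8)^D$, the probability that none of them pads $z$ is at least $(\tau/16)^h$.

(b) Suppose a tree does not pad $z$, and let $e$ be uniform on the Euclidean unit sphere of $\mathbb R^h\times\{0\}^{D-h}$. The probability that some node short at $z$ contains both $z-\delta e$ and $z+\delta e$ is at most $C\tau/\delta$.

*Proof.* (a) Fix the last $D-h$ coordinates. Consider the $(16/\tau)^h$ points of a translate of $\tau\mathbb Z^h$ in $[-8,8)^h$. If all are padded, colour each by a tree that pads it. Lemma 5 gives a monochromatic path whose endpoints are at least $16-\tau\ge15$ apart.

Choose a padding node for each point of the path. The nodes of consecutive points intersect, so they are nested. A maximal chosen node therefore contains the whole path. This is impossible, since its section has diameter at most 10. Every translate thus contains an unpadded point, and averaging over translates proves (a).

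(b) It suffices to consider the largest node $A$ that is short at $z$, if there is one. It omits a point of $F_z\cap\bar B(z,\tau)$. Separating that point from $A\cap F_z$ gives a Euclidean unit vector $e_0$ parallel to $F_z$ with $\langle y-z,e_0\rangle\le\sqrt h\,\tau$ on $A\cap F_z$. If both $z\pm\delta e$ lie in $A$, then $|\langle e,e_0\rangle|\le\sqrt h\,\tau/\delta$. This has probability at most $C\tau/\delta$. ∎

Below, $\delta=2^{-I}$ for an integer $I\ge0$. We take $\tau=\delta/C_1$, where $C_1$ is an integer constant large enough that the bound in (b) is at most $1/(10k)$.

**Lemma 15.** For any fixed forest of $k\le D$ trees, there is a configuration in which every site is $4k$-masked.

*Proof.* Apply Lemma 14 with $h=D$ in each site. We obtain $z_i$ and $e_i$ such that no node contained in $B(z_i,5)$ contains both $x_i=z_i-\delta e_i$ and $y_i=z_i+\delta e_i$. The measure $\xi_i=\delta^\gamma[x_i]+[y_i]$ satisfies (5).

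For each tree and each of these two points, take the smallest node that contains the point and is not contained in $B(z_i,5)$. By convexity, it contains a point at distance 3 from $z_i$. Let $\mu_i$ be uniform on the resulting $2k$ points, counted with multiplicity.

Suppose a node $A\ni x_i$ contains an atom of $\xi_j$ other than $x_i$. Then $A$ is not contained in $B(z_j,5)$. For $j=i$ this holds by construction, and for $j\ne i$ because $x_i\notin W_j$. Hence $\mu_j(A)\ge1/(2k)$, while $\xi_j(A)\le2$. Sum over $j$. ∎

Against a random forest, the decoys must be placed without seeing the nodes. We use one decoy of dimension $h$ to mask a point's own site, and one of dimension $D$ to mask the other sites.

**Lemma 16.** Let $k<\gamma$, and suppose that $k\le D$ or that the trees are i.i.d. There is a random configuration, independent of the forest, in which each site is $K$-masked with probability at least $c\delta^k$. Here $K$ and $c$ depend only on $k,D,\gamma$.

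*Proof.* Take $h=k$ if $k\le D$, and $h=1$ otherwise. In each site, independently draw $z_i$ and $e_i$ as in Lemma 14. Put
$$x_i=z_i-\delta e_i,\qquad y_{i,a}=z_i+2^{-a}e_i,\qquad\xi_i=\delta^\gamma[x_i]+\sum_{a=0}^I2^{-a\gamma}[y_{i,a}].$$
The atom $x_i$ gives (5) for $t\le2\delta$. For larger $t$, use $y_{i,a}$ with the least $a\ge0$ such that $2^{1-a}<t$.

Let $\mu_i=\frac12(\mu_i'+\mu_i'')$, where

- $\mu_i'$ is normalized $h$-dimensional volume on $\{y\in F_{z_i}:2\le\|y-z_i\|\le3\}$;
- $\mu_i''$ is normalized $D$-dimensional volume on $\{y:11\le\|y\|\le21\}$.

Note that $\mu_i''$ is not random. Now fix $i$.

*Step 1: no tree pads $z_i$.* This event has probability at least $(\tau/16)^k$. For $k\le D$, this is Lemma 14(a). For i.i.d. trees, let $\pi(z)$ be the probability that one tree fails to pad $z$. Then $\mathbb E\pi(z_i)^k\ge(\mathbb E\pi(z_i))^k\ge(\tau/16)^k$. Condition on a forest and a centre $z_i$ in this event.

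*Step 2: the atoms of site $i$.* For a node $A\ni z_i$, let $A_0=A\cap F_{z_i}\cap\bar B(z_i,1)$. By convexity, $A$ contains the segment from $z_i$ to each possible position of $y_{i,a}$ in $A$. Polar coordinates give
$$\mathrm{vol}_h(A_0)\ge c\,2^{-ah}\,\mathbb P(y_{i,a}\in A).$$
For each tree and each $a$, apply this to the largest node containing $z_i$ with $\mathrm{vol}_h(A_0)\le c_22^{-a\gamma}$, if there is one. The probability that any of these nodes contains its $y_{i,a}$ is at most $Cc_2\sum_a2^{-a(\gamma-h)}$. Since $h<\gamma$, this is at most $0.1$ for a small constant $c_2$.

Together with Lemma 14(b), both of the following hold with probability at least $0.8$:

(i) every node containing $z_i$ and $y_{i,a}$ has $\mathrm{vol}_h(A_0)>c_22^{-a\gamma}$;

(ii) no node short at $z_i$ contains both $x_i$ and $y_{i,I}$.

Suppose they hold. Let $A\ni x_i$ be a node containing some $y_{i,a}$, and take the least such $a$. By convexity $A$ contains $z_i$ and $y_{i,I}$, so it is not short at $z_i$. It therefore contains a point $y^\circ\in F_{z_i}$ at distance 5 from $z_i$. The set $(A_0+y^\circ)/2$ lies in $A$ and in the support of $\mu_i'$. Hence
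$$\xi_i(A\setminus\{x_i\})\le b_02^{-a\gamma}\le C\,\mathrm{vol}_h(A_0)\le C\mu_i'(A).\tag{9}$$
If $A$ contains no $y_{i,a}$, the left side is zero.

*Step 3: the other sites.* Condition also on $e_i$, which fixes the $k$ chains of nodes containing $x_i$. Let $A$ be one of these nodes and let $j\ne i$. In the coordinates of site $j$, put $A_1=A\cap\bar B(0,9)$.

If $A_1$ is nonempty, then $A$ contains a point $y^\circ$ of norm 32, because $x_i\notin W_j$. The set $(A_1+y^\circ)/2$ lies in $A$ and in the support of $\mu_j''$. So $\mathrm{vol}_D(A_1)\le C\mu_j''(A)$.

The position of each atom of $\xi_j$ has a density bounded by $16^{-D}$ and supported in $\bar B(0,9)$. By subadditivity of the square root,
$$\mathbb E\sqrt{\xi_j(A)}\le\Big(1+\sum_{a\ge0}2^{-a\gamma/2}\Big)16^{-D}\,\mathrm{vol}_D(A_1)\le C\mu_j''(A).$$
Apply Lemma 7(a) to each chain, with $V=\sum_{j\ne i}\mu_j''$. With probability at least $0.9$, all nodes $A\ni x_i$ satisfy $\sum_{j\ne i}\xi_j(A)\le C\mu(A)$.

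Adding (9), site $i$ is $K$-masked with conditional probability at least $0.7$. Step 1 completes the proof. ∎

#### 4.3.4 Proof of Theorem 3

The upper bounds follow from Theorem 1, repeating trees if necessary. When $\theta=1$, the lower bound is Proposition 12. Two cases remain: fixed forests with $k\le D$, and random forests with $k<\kappa$ that are i.i.d. or have $k\le D$. Lemma 15 applies to the first case, and Lemma 16 to the second because $\kappa<\gamma$.

Take $K$ from the relevant lemma, and then $w_0,\epsilon_0$ from Lemma 13. Choose the largest allowed $r$ with $v\le c_0R_Q$, where $c_0\le1$ is small enough to ensure (6) and $\epsilon\le\min(\epsilon_0,\frac12)$. Then $\epsilon w=w_0v\ge cR_Q$.

If $n_Pwr^\gamma\epsilon^2<1$, then $R_P\ge cR_Q$, either by (2) or because $n_P=0$. Proposition 12 then gives risk at least $cR_Q\ge c\psi(\theta)$.

Otherwise, choose $\delta=2^{-I}\le1$ so that (7) holds. By (2),
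$$\delta\ge(R_P/v)^{1/\kappa}\ge(R_P/R_Q)^{1/\kappa}.$$
By Lemma 13, each masked site contributes at least $c\epsilon w/m$ to the expected excess risk. For a fixed forest all $m$ sites are masked, so the risk is at least $cR_Q=c\psi(0)$. For a random forest, the risk averaged over configurations is at least
$$c\,\epsilon w\,\delta^k\ge cR_Q(R_P/R_Q)^{k/\kappa}\ge c\psi(k/\kappa).$$
Every configuration gives a pair in $\mathcal T$ by Lemma 11, so the supremum is at least this average. ∎

## A Proofs of Auxiliary Lemmas

*Proof of Lemma 6.* Take a maximal $s/2$-separated subset of $\mathcal X_Q$. Assign each point at distance less than $s/2$ from this set to its nearest member, breaking ties by index. The resulting sets form an $s/4$-grid, and each lies in the ball of radius $s$ about any of its points. The mass in question is therefore at most
$$\sum_{E:\,P_X(E)\le t}Q_X(E)\le tC_\gamma(s/4)^{-\gamma}.\qquad∎$$

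*Proof of Lemma 7.* (a) Let $\nu=\sum_j\nu_j$. On $\mathcal C$, the hypotheses give
$$\mathbb E\sqrt{\nu(A)}\le bV(A),\qquad\mathbb E\nu(A)\le b^{3/2}V(A),\qquad\operatorname{Var}\nu(A)\le b^{5/2}V(A).$$
Sets with $V(A)=0$ have $\nu(A)=0$ almost surely. For $a\in\mathbb Z$, let $A_a$ be the largest set of the chain with $V\le2^a$, if there is one. Any other violation implies $\nu(A_a)>K2^{a-1}$ for some $a$.

For $a\le0$, Markov's inequality applied to $\sqrt{\nu(A_a)}$ bounds the probability of this event by $b\sqrt{2^{a+1}/K}$. For $a>0$ and $K\ge4b^{3/2}$, Chebyshev's inequality bounds it by $16b^{5/2}2^{-a}/K^2$. The sum over $a$ tends to zero as $K\to\infty$.

(b) Let $A_a$ be the smallest set of the chain with $\mathbb EN\ge2^a$, if there is one. Since $\operatorname{Var}N\le\mathbb EN$, we have $\mathbb P(N(A_a)<2^{a-1})\le4\cdot2^{-a}$. Choose $a_0$ so that these bounds sum to at most $\zeta$ over $a\ge a_0$. Outside the exceptional events, $N(A)\ge\frac14\mathbb EN(A)$ whenever $\mathbb EN(A)\ge2^{a_0}$. For the remaining sets the claim holds with any $K\ge2^{a_0}$. ∎

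*Proof of Lemma 8.* Start from $(0,\frac12)^D$ as generation 0. To form generation $j$, split each cube into $2^D$ equal open cubes. Keep all of them if $\lfloor jd/D\rfloor>\lfloor(j-1)d/D\rfloor$, and keep one otherwise. Generation $j$ has $m_j=2^{D\lfloor jd/D\rfloor}\in[2^{jd-D},2^{jd}]$ cubes of side $2^{-j-1}$. The sites are the cubes of generation $J$, which gives (a).

For $64r\le t\le1$, take the least $j\ge0$ with $2^{-j-1}\le t$. Then $j\le J$ and $m_j\le t^{-d}$. Each cube of generation $j$ contains $m/m_j$ sites and lies in the ball of radius $t$ about any of its points. This gives (c), and (b) for such $t$. For $t<64r$, (b) follows from $m\le2^{Jd}\le t^{-d}$. ∎
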